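# Scaling Laws Beyond Quadratic Optimization: The Critical Spectral Dimension Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic problems in a Hilbert space, first-order methods follow exact power laws governed by the spectral dimension $\omega$. Because there is no spectral gap, these laws can fail for a smooth convex function, even one that is exactly quadratic near its minimizer. We determine when they hold for logistic regression and other generalized self-concordant functions. For $\omega<2$, under a condition that keeps the target bounded, gradient descent and Nesterov acceleration behave as on the quadratic Taylor model, constants included, with no smallness assumption. For $1<\omega<2$, so does single-pass stochastic gradient descent for logistic regression, with or without averaging. The threshold is sharp. For every $\omega>2$, there are well-specified logistic regressions on which gradient descent is barely faster than $k^{-2}$ and Nesterov acceleration is barely faster than $k^{-4}$. A restart scheme removes this saturation and attains the optimal rate $k^{-2\omega}$.

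## 1 Introduction

A scaling law describes the performance $a_k$ of an algorithm after $k$ iterations by an asymptotic equivalent. For quadratic objectives, such laws are governed by the spectral dimension $\omega$ (Berthier et al., 2020), which measures how much of the initial error lies on small eigenvalues of the Hessian $H$. Bach (2026) derives them with the $z$-transform for gradient descent, where $a_k\sim c\,\Gamma(\omega)/(2k)^\omega$, and for its accelerated, averaged and stochastic variants. See also Velikanov and Yarotsky (2024), Paquette et al. (2024) and De Sa et al. (2026). These works need linear iterations, whereas most models are trained with the cross-entropy loss. Bach (2026) lists nonlinear recursions as an open direction.

One might expect a convergent algorithm to end up seeing only the quadratic Taylor model at the minimizer. But power laws come from the absence of a spectral gap. The effect of the first, nonlinear, iterations is then forgotten only at a polynomial rate, which may be slower than the scaling law itself.

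This paper locates the spectral dimension at which this happens. The mechanism can be read on the $z$-transform. A gradient perturbation of the form $H^{1/2}r$ acts on $H^{1/2}\theta_k$ through the transfer function
$$\frac{z\lambda}{1-z(1-\lambda)},$$
whose $k$-th coefficient is at most $1/k$, and is of this order for eigenvalues $\lambda\approx 1/k$. Self-concordance forces the nonlinear part of the gradient to have this form. The transient thus leaves a trace of order up to $1/k^2$ in $a_k$, to be compared with $1/k^\omega$. A proof also has to control the iterates far from the minimizer, the weakly damped oscillations due to momentum, and the interaction of noise with the nonlinearity.

**Contributions and paper outline.**

- In Section 2, we review the spectral dimension and generalized self-concordance (Bach, 2010), and show that smoothness alone is not enough.

- In Section 3, we prove that gradient descent follows the quadratic law for $\omega\leqslant2$. In every dimension, it is asymptotically a linear iteration started from a modified point. The closest earlier result is due to Hanke et al. (1995) for nonlinear Landweber iterations. In our notation, they give upper bounds for $1<\omega\leqslant2$ when the initial error is small. We obtain equivalents for initial errors of any size.

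- In Section 4, we treat Nesterov acceleration and obtain rates up to $k^{-4}$. For general convex functions the rate is $o(k^{-2})$ (Attouch and Peypouquet, 2016), and no uniform improvement is possible (Yang et al., 2026). Faster rates were known for linear problems (Kindermann, 2021) and under growth conditions that fail here (Aujol et al., 2019).

- In Section 5, we give exact scaling laws for stochastic gradient descent on logistic regression. In a range of exponents, one pass attains the optimal least-squares rate, which Marteau-Ferey et al. (2019) obtained for this loss by regularized empirical risk minimization.

- In Section 6, we show that the quadratic laws fail for logistic regression in every dimension $\omega>2$. In Section 7, we give a method that does not saturate.

## 2 Review of the spectral dimension and of self-concordance

### 2.1 Spectral dimension

Let $H$ be a compact injective operator on a separable Hilbert space $\mathcal H$, with $0\preccurlyeq H\preccurlyeq I$ and eigenpairs $(\lambda_i,u_i)$. Let $P_\lambda$ be the projector on the eigenvalues at most $\lambda$. We set
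$$\|\theta\|_s=\|H^{(1-s)/2}\theta\|,$$
and let $\mathcal H_s$ be the space of formal series $\sum_i\theta_iu_i$ with $\|\theta\|_s<\infty$. These norms increase with $s$, $\mathcal H_1=\mathcal H$, and $\mathcal H_{2-s}$ is the dual of $\mathcal H_s$.

We work with the deviation $\theta=\eta-\eta_*$ from the minimizer and call its initial value $\delta$. The stepsize is absorbed in the objective, except in Section 5. The quadratic model is $\frac12\|\theta\|_0^2$, and the spectral measure is defined by $\sigma([0,\lambda])=\frac12\|P_\lambda\delta\|_0^2$.

We say that $\delta$ has *dimension $\omega$ with constant $c>0$* if $\sigma([0,\lambda])\sim\frac c\omega\lambda^\omega$ as $\lambda\to0$. By Karamata's theorem (Bingham et al., 1987, Theorem 1.7.1′), this is equivalent to
$$\tfrac12\|(I-H)^k\delta\|_0^2=\int(1-\lambda)^{2k}d\sigma(\lambda)\sim c\,\Gamma(\omega)/(2k)^{\omega}.\tag{1}$$
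The standard example is the power-law model
$$\lambda_i=Li^{-\alpha},\qquad\langle\delta,u_i\rangle=\Delta\, i^{-(1+\alpha(\omega-1))/2},\qquad \alpha>1,\ L\in(0,1),\ \Delta>0.\tag{2}$$
Most proofs only use an upper bound.

**(A1)** $\sigma([0,\lambda])\leqslant K\lambda^\omega$ for all $\lambda\in(0,1]$.

This assumption remains true if $\omega$ is decreased. Summing over dyadic intervals gives
$$\|P_\lambda\delta\|_s\lesssim\lambda^{(\omega-s)/2}\ \ (s<\omega),\qquad\|(I-P_\lambda)\delta\|_s\lesssim\lambda^{(\omega-s)/2}\ \ (s>\omega).\tag{3}$$

**Conventions.** Constants in $\lesssim$ depend only on the numerical parameters of the assumptions and of the method. The letter $\varepsilon$ denotes a positive exponent with the same dependence, which may decrease from line to line. In estimates involving powers of an index, the index $0$ is read as $1$.

### 2.2 Smoothness is not enough

Take the model (2) and $1<\omega'<\omega$. Define $w\in\mathcal H$ like $\delta$, with $\omega'$ in place of $\omega$. Then $s_0=\langle w,\delta\rangle>s_1=\langle w,(I-H)\delta\rangle>0$. Let $\phi$ be a convex $C^\infty$ function with a small second derivative, vanishing on $(-\infty,s_1]$, with $\phi'(s_0)>0$.

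The function $F(\theta)=\frac12\|\theta\|_0^2+\phi(\langle w,\theta\rangle)$ equals its quadratic model near $0$. By induction, gradient descent satisfies $\langle w,\theta_k\rangle\leqslant s_1$ and
$$\theta_k=(I-H)^k\delta-\phi'(s_0)(I-H)^{k-1}w\qquad(k\geqslant1).$$
Hence $F(\theta_k)$ is of order $k^{-\omega'}$ and not $k^{-\omega}$.

### 2.3 Generalized self-concordance

**(A2)** For some $\mu\in(0,1]$ with $\mu<\omega$, the function $F:\mathcal H_\mu\to\mathbb R$ is convex and $C^3$, with $F(0)=0$, $DF(0)=0$ and $D^2F(0)[v,v]=\|v\|_0^2$. For all $\theta,u,v$,
$$D^2F(\theta)[v,v]\leqslant\|v\|^2,\qquad|D^3F(\theta)[u,v,v]|\leqslant R\|u\|_\mu\,D^2F(\theta)[v,v].$$

The last inequality holds for the risk $\mathbb E\,\ell(y,\langle x,\eta\rangle)$ when $|\ell'''|\leqslant\ell''$, as for the logistic loss, and $|\langle x,u\rangle|\leqslant R\|u\|_\mu$ almost surely. For $\mu=1$, this only asks for bounded features. For $\mu<1$, it is the embedding condition of Pillaud-Vivien et al. (2018), which Sobolev kernels satisfy for $\mu>1/\alpha$. It allows bounded targets that do not belong to $\mathcal H$. When $\omega>1$, we may always take $\mu=1$.

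As in Bach (2010), integration along segments gives $D^2F(\theta')\preccurlyeq e^{R\|\theta'-\theta\|_\mu}D^2F(\theta)$, and therefore
$$F(\theta)\geqslant\|\theta\|_0^2/(2+R\|\theta\|_\mu).\tag{4}$$
For $\theta$ in a bounded subset of $\mathcal H_\mu$, polarization gives
$$|D^3F(\theta)[u,v,w]|\lesssim\|u\|_\mu\|v\|_0\|w\|_0,\tag{5}$$
where, by symmetry, any of the three arguments may carry the norm $\|\cdot\|_\mu$. Write the gradient for the inner product of $\mathcal H$ as $F'(\theta)=H\theta+N(\theta)$. On such a set, Taylor's formula and (5) yield
$$F(\theta)=\tfrac12\|\theta\|_0^2\big(1+O(\|\theta\|_\mu)\big),\qquad\|N(\theta)\|_2\lesssim\|\theta\|_\mu\|\theta\|_0,\qquad\|N(\theta)\|_{2-\mu}\lesssim\|\theta\|_0^2.\tag{6}$$

### 2.4 Algorithms and a global estimate

Starting from $\theta_0=\theta_{-1}=\delta$, we consider
$$\zeta_k=\theta_k+\beta_k(\theta_k-\theta_{k-1}),\qquad\theta_{k+1}=\zeta_k-F'(\zeta_k).$$

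- For gradient descent, $\beta_k=0$, and we set $m_k=1$.
- For Nesterov acceleration, $\beta_k=k/(k+2\rho)$ with $\rho\geqslant3/2$, and we set $\tau_k=1+k/(2\rho-1)$ and $m_k=\tau_{k+1}$. Up to an index shift, this is the family of Chambolle and Dossal (2015) and Bach (2026). The classical method is $\rho=3/2$.

The effective time $t_k=1+\sum_{j<k}m_j$ is of order $k$ and $k^2$, respectively. We write $a_k=F(\theta_k)$, and use a tilde for the same method run on the quadratic model. Thus $\tilde\theta_k=b_k(H)\delta$ for a polynomial $b_k$, and $\tilde a_k=\frac12\|\tilde\theta_k\|_0^2$.

Let $h_{k,j}(\lambda)$ be the $k$-th iterate of the method on $\lambda x^2/2$, started from $x_j=0$ and $x_{j+1}=1$. Variation of constants gives
$$\theta_k=\tilde\theta_k-\sum_{j<k}h_{k,j}(H)N(\zeta_j).\tag{7}$$
The next lemma, proved in Appendix A, replaces the usual assumption of a small initial error.

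**Lemma 1 (Global estimates).** *Assume (A1) and (A2). Both methods satisfy $\|\theta_k\|_\mu\lesssim t_k^{-\varepsilon}$. If $\omega\geqslant1$, Nesterov acceleration satisfies $\|\theta_k\|_0\lesssim k^{-(1+\mu)/2-\varepsilon}$. If $\omega>1$, both methods satisfy*
$$\|\theta_k\|\lesssim t_k^{(1-\omega)/2}+t_k^{1/2}\|\theta_k\|_0+t_k^{-1/2}\sum_{j<k}m_j\|\zeta_j\|_0.\tag{8}$$

## 3 Gradient descent

We first study perturbed linear recursions. The stepsize $\gamma$ will be needed in Section 5.

**Lemma 2 (Perturbed recursion).** *Assume (A1) with $\omega<2$. Let $\gamma\in(0,1]$ and $t_k=1+\gamma k$. Suppose that, up to a finite or infinite horizon, $\theta_0=\delta$ and $\theta_{k+1}=(I-\gamma H)\theta_k-\gamma N_k$, with*
$$\|\theta_k\|_0\lesssim1,\qquad\|N_k\|_2\lesssim t_k^{-\varepsilon}\big(\|\theta_k\|_0+t_k^{-\omega/2}\big).$$
*Then $\|\theta_k-(I-\gamma H)^k\delta\|_0\lesssim t_k^{-\omega/2-\varepsilon'}$ for some $\varepsilon'>0$, uniformly in $\gamma$ and in the horizon.*

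**Proof.** We may assume $\omega/2+\varepsilon<1$. Let $M_k=1+\max_{j\leqslant k}t_j^{\omega/2}\|\theta_j\|_0$. Since $\lambda(1-\gamma\lambda)^j\leqslant2/t_j$ on $[0,1]$,
$$\|\theta_k-(I-\gamma H)^k\delta\|_0\lesssim M_k\,\gamma\sum_{j<k}\frac{t_j^{-\omega/2-\varepsilon}}{t_{k-1-j}}\lesssim M_k\,t_k^{-\omega/2-\varepsilon}\log(2t_k),$$
where we split the sum at $k/2$. By (A1), $\|(I-\gamma H)^k\delta\|_0\lesssim t_k^{-\omega/2}$. Hence $t_k^{\omega/2}\|\theta_k\|_0\leqslant C+M_k/2$ once $t_k$ exceeds a constant, and this quantity is bounded before. So $M_k\lesssim1$. ∎

**Theorem 3 (Gradient descent).** *Assume (A1) and (A2).*

*(a) If $\omega<2$, then $\|\theta_k-\tilde\theta_k\|_0^2+|a_k-\tilde a_k|\lesssim k^{-\omega-\varepsilon}$.*

*(b) For every $\omega$, there exists $\delta_\infty\in\mathcal H_0$ with the following property. For any $s>0$, if $\|\theta_k\|_0$ or $\|(I-H)^k\delta_\infty\|_0$ is $O(k^{-s})$, then $\|\theta_k-(I-H)^k\delta_\infty\|_0=O(k^{-s-\varepsilon})$.*

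*(c) If $\delta$ has dimension $\omega\leqslant2$ with constant $c$, then*
$$a_k\sim c\,\frac{\Gamma(\omega)}{(2k)^\omega}.$$

**Proof.** Let $N_j=N(\theta_j)$. Lemma 1 and (6) give $\|N_j\|_2\lesssim j^{-\varepsilon}\|\theta_j\|_0$ and $\|\theta_j\|_0\lesssim1$. Part (a) follows from Lemma 2 and (6).

For (b), we use the Lyapunov–Perron construction with a moving spectral cut $\Pi_j=P_{1/(j+2)}$. On the range of $\Pi_j$, the operator $(I-H)^{-j-1}$ has norm at most $e$, and $\|\Pi_jN_j\|_0\leqslant\|N_j\|_2/(j+2)$. The series
$$\delta_\infty=\delta-\sum_{j\geqslant0}(I-H)^{-j-1}\Pi_jN_j\tag{9}$$
therefore converges in $\mathcal H_0$, and
$$\theta_k-(I-H)^k\delta_\infty=-\sum_{j<k}(I-H)^{k-1-j}(I-\Pi_j)N_j+\sum_{j\geqslant k}(I-H)^{k-1-j}\Pi_jN_j.$$
Suppose $\|\theta_j\|_0=O(j^{-s})$ with $s\geqslant0$. The $\|\cdot\|_0$-norm of the right-hand side is then at most a constant times
$$\sum_{j<k}\frac{j^{-s-\varepsilon}}{k-j}\exp\Big(-\frac{k-1-j}{2(j+2)}\Big)+\sum_{j\geqslant k}j^{-1-s-\varepsilon}=O(k^{-s-\varepsilon}\log k).$$
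This proves the first case. In the second case, the same estimate raises the known decay exponent of $\|\theta_k\|_0$ by $\varepsilon/2$ at a time, from $0$ until it reaches $s$.

For $\omega<2$, (c) follows from (a) and (1). For $\omega=2$, apply (a) and (8) with exponent $7/4$. They give $\|\theta_j\|_0\lesssim j^{-7/8}$ and $\|\theta_j\|\lesssim j^{-3/8}$, so that $\sum_j\|N_j\|_2<\infty$. By (9), $\delta_\infty-\delta\in\mathcal H_2$, and thus $\|P_\lambda(\delta_\infty-\delta)\|_0=o(\lambda)$. The two vectors have the same dimension and constant, and we conclude with (b), (1) and (6). ∎

Two comments are in order.

- The law in (c) depends on $F$ only through its Hessian at the minimizer. The constant $R$ affects how long it takes for the law to set in, but not the law.
- By (b) and (1), $a_k$ is equivalent to a multiple of $k^{-\omega'}$ if and only if $\delta_\infty$ has dimension $\omega'$. Every power law of gradient descent in this class is thus a quadratic law, possibly for another initial point.

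## 4 Nesterov acceleration

We need bounds on the polynomials in (7). They are proved in Appendix B.

**Lemma 4 (Response polynomials).** *For $\rho\geqslant3/2$, $\lambda\in(0,1]$ and $0\leqslant j<k$,*
$$|b_k|+\frac{|b_k-b_{k-1}|}{\sqrt\lambda}\lesssim\frac{e^{-\lambda k/2}}{(1+k\sqrt\lambda)^{\rho}},\qquad|h_{k,j}|\lesssim j\,\frac{(1+j\sqrt\lambda)^{\rho-1}}{(1+k\sqrt\lambda)^\rho}\,e^{-\lambda(k-j)/2}.$$
*Moreover, $|b_k+\beta_k(b_k-b_{k-1})|\leqslant1$, $|b_k-1|\leqslant\lambda t_k$ and $|h_{k,j}(\lambda)-h_{k,j}(0)|\lesssim\lambda t_km_j$.*

With (A1), the lemma gives $\tilde a_k\lesssim k^{-\min\{2\omega,\omega+\rho\}}$, with an extra factor $\log k$ when $\omega=\rho$.

**Theorem 5 (Nesterov acceleration).** *Assume (A1) and (A2), with $\omega<2$ and $\rho\geqslant3/2$. Then*
$$\|\theta_k-\tilde\theta_k\|_0^2+|a_k-\tilde a_k|\lesssim k^{-\min\{2\omega,\,\omega+\rho\}-\varepsilon}.$$
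*In particular, if $\delta$ has dimension $\omega<\min\{\rho,2\}$, then $a_k\sim\tilde a_k$, and both are of exact order $k^{-2\omega}$.*

**Proof.** Let $d_k=\theta_k-\tilde\theta_k$ and $N_j=N(\zeta_j)$. By (6) and Lemma 1, it is enough to bound $\|d_k\|_0$. The last statement then follows from $\tilde a_k\geqslant\frac14\sigma([0,1/(2t_k)])$.

*Case $\omega<1$.* We use a relative energy, in the spirit of Dafermos (1979). Let
$$G(y,d)=F(y+d)-F(y)-\langle Hy,d\rangle.$$
Its derivative in $y$ along $u$ is $\int_0^1\big(D^2F(y+rd)-D^2F(0)\big)[u,d]\,dr$. Applying (5) with the $\mu$-norm on $u$, we get, on bounded subsets of $\mathcal H_\mu$,
$$|G(y',d)-G(y,d)|\lesssim\|y'-y\|_\mu\big(\|y\|_0^2+\|y'\|_0^2+\|d\|_0^2\big).\tag{10}$$
The function $G_k=G(\tilde\zeta_k,\cdot)$ is convex and $1$-smooth on $\mathcal H$, with $G_k(0)=0$. The sequence $(d_k)$ is exactly Nesterov's iteration started at $0$, with objective $G_k$ at step $k$.

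Fix $0<s<\min\{\omega-\mu,\,1/2,\,2-2\omega\}$. Lemma 4 and $\|\delta\|_{\mu+s}\lesssim1$ give
$$\|\tilde\zeta_k\|_0\lesssim k^{-\omega},\qquad\|\tilde\zeta_k\|_\mu\lesssim k^{-s},\qquad\|\tilde\zeta_k-\tilde\zeta_{k-1}\|_\mu\lesssim k^{-1-s}.$$
By Lemma 1, $(d_k)$ is bounded in $\mathcal H_\mu$. Since $G(0,\cdot)=F$, (10) and (4) imply, for $k$ beyond a constant $k_0$,
$$G_{k-1}(d_k)\geqslant c_0\|d_k\|_0^2-Ck^{-2\omega-s},\qquad|G_k(d_k)-G_{k-1}(d_k)|\lesssim k^{-1-s}\big(k^{-2\omega}+\|d_k\|_0^2\big).\tag{11}$$
Let $\Lambda_k=\tau_k^2G_{k-1}(d_k)+\frac12\|d_k+(\tau_k-1)(d_k-d_{k-1})\|^2$. Apply the one-step inequality (17) of Appendix A to $G_k$ with $u=0$. As $0\leqslant\tau_k^2-\tau_{k+1}^2+\tau_{k+1}\lesssim k$, (11) gives
$$\Lambda_{k+1}\leqslant\Lambda_k+Ck^{1-s}\big(k^{-2\omega}+\|d_k\|_0^2\big)\leqslant\Lambda_k+C'k^{-1-s}\max\{\Lambda_k,0\}+C'k^{1-2\omega-s}.$$
Since $\sum k^{-1-s}<\infty$ and $\Lambda_{k_0}\lesssim1$, Gronwall's lemma yields $\Lambda_k\lesssim k^{2-2\omega-s}$. By (11), $\|d_k\|_0^2\lesssim k^{-2\omega-s}$.

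*Case $1\leqslant\omega<\bar\rho$, where $\bar\rho=\min\{\rho,2\}$.* We split $N_j$ at the eigenvalue $j^{-2}$. Lemma 4 gives
$$\|h_{k,j}(H)N_j\|_0\lesssim\frac1j\Big(\frac jk\Big)^{\bar\rho}\|N_j\|_2+\Big(\frac jk\Big)^\rho(k-j)^{-(1-\mu)/2}\|N_j\|_{2-\mu}.\tag{12}$$
We now use both bounds on $N$ in (6), together with Lemma 1. From (7),
$$\|d_k\|_0\lesssim\sum_{j<k}\Big(\frac jk\Big)^{\bar\rho}\Big(\frac k{k-j}\Big)^{1/2}j^{-1-\varepsilon}\|\zeta_j\|_0.$$
Take $\varepsilon<\bar\rho-\omega$ and $M_k=\max_{j\leqslant k}j^\omega\|\theta_j\|_0$. The sum is $\lesssim M_kk^{-\omega-\varepsilon}$. As in Lemma 2, $M_k$ is bounded, and the claim follows.

For later use, we combine this case and Theorem 3 with (8). For $1<\omega<2$, with $\omega<\rho$ in the accelerated case, both methods satisfy
$$\|\theta_k\|_0\lesssim t_k^{-\omega/2},\qquad\|\theta_k\|\lesssim t_k^{(1-\omega)/2},\tag{13}$$
and the same bounds hold for $\zeta_k$.

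*Case $\rho\leqslant\omega<2$.* Take $\mu=1$ and $0<s<1-\omega/2$, and apply (13) with exponent $\rho-s$. Then $\|N_j\|_1\lesssim j^{2s-2\rho}$ and $\|N_j\|_2\lesssim j^{1+2s-2\rho}$. By (12), the indices $j\geqslant\sqrt k$ contribute $\lesssim k^{(1-3\rho)/2+s}$ to $\|d_k\|_0$. For $j<\sqrt k$, Lemma 4 gives $\lambda|h_{k,j}|\lesssim jk^{-1-\rho/2}$, so these indices contribute $\lesssim k^{-1-\rho/2}\sum_{j<\sqrt k}j^{2+2s-2\rho}$. Since $\rho\geqslant3/2$, both contributions are $\lesssim k^{-1-\rho/2+s}$, which is enough. ∎

Bach (2026) conjectures explicit equivalents of $\tilde a_k$ for general $\rho$. Theorem 5 does not rely on this conjecture. Its error term is negligible in each of the three conjectured regimes, so any such equivalent holds for $F$ exactly when it holds for the quadratic model.

## 5 Stochastic gradient descent and averaging

Let $\pi(u)=1/(1+e^{-u})$. We consider well-specified logistic regression, with $\|x\|\leqslant1$, $y\in\{0,1\}$ and $\mathbb P(y=1|x)=\pi(\langle x,\eta_*\rangle)$ for some $\eta_*\in\mathcal H$. The excess risk $F$ satisfies (A2) with $\mu=R=1$. Its Hessian $H=\mathbb E[\pi'(\langle x,\eta_*\rangle)\,x\otimes x]$ satisfies $\mathbb E[x\otimes x]\preccurlyeq CH$.

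Given $n$ independent observations, we start from $\delta=-\eta_*$ and run
$$\theta_{k+1}=\theta_k-\gamma\big(\pi(\langle x_k,\eta_*+\theta_k\rangle)-y_k\big)x_k,\qquad\bar\theta_n=\frac1n\sum_{k<n}\theta_k.$$
For $s\in(0,2)$, let $I(s)=\int_0^\infty(1-e^{-u})^2u^{s-3}du$.

**Theorem 6 (Single-pass logistic regression).** *Assume that $\lambda_i\sim Li^{-\alpha}$ with $\alpha>1$, and that $\delta$ has dimension $\omega\in(1,2)$ with constant $c$. Let $\gamma=n^{-\chi}$ with $\max\{\frac\omega{\omega+2},\frac1{\alpha+1}\}<\chi<1$. Then, as $n\to\infty$,*
$$\mathbb EF(\theta_n)\sim c\,\frac{\Gamma(\omega)}{(2\gamma n)^\omega}+\frac\gamma4\operatorname{tr}H,\qquad\mathbb EF(\bar\theta_n)\sim\frac{c\,I(\omega)}{(\gamma n)^\omega}+\frac{I(2-1/\alpha)}{2(\alpha+1)}\,\frac{(L\gamma n)^{1/\alpha}}n.$$

**Proof.** Let $t=\gamma n$ and $t_k=1+\gamma k$. We separate a linear noise process from a remainder that can be treated path by path.

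*The noise process.* Let $e_k$ be the stochastic gradient minus $F'(\theta_k)$, so that $\|e_k\|\leqslant2$. Its conditional covariance $\Sigma_k$ is $H$ plus the covariance of $\big(\pi(\langle x,\eta_*+\theta_k\rangle)-\pi(\langle x,\eta_*\rangle)\big)x$. Hence
$$H\preccurlyeq\Sigma_k\preccurlyeq\big(1+C\min\{1,\|\theta_k\|^2\}\big)H.\tag{14}$$
Let $\xi_k=-\gamma\sum_{j<k}(I-\gamma H)^{k-1-j}e_j$.

We use the following inequality (Pinelis, 1994, Theorem 4.1). If a Hilbert-valued martingale has increments bounded by $B$ and total conditional variance at most $V$, its $p$-th moment is at most $C_p(V^{p/2}+B^p)$ for $p\geqslant2$. Here $B=2\gamma$. By (14), $V\lesssim\gamma\sum_i\min\{1,t\lambda_i\}\lesssim\gamma t^{1/\alpha}$ for $\xi_k$, and $V\lesssim\gamma$ for $\langle x,\xi_k\rangle$ with $x$ fixed in the unit ball.

Since $\pi''$ is bounded, the Cauchy–Schwarz inequality gives $\|N(\xi)\|_2\lesssim(\mathbb E_x\langle x,\xi\rangle^4)^{1/2}$. Thus, for all $p\geqslant2$,
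$$\mathbb E\|\xi_k\|^p\leqslant C_p(\gamma t^{1/\alpha})^{p/2},\qquad\mathbb E\|N(\xi_k)\|_2^p\leqslant C_p\gamma^p.$$
By Markov's inequality and the condition on $\chi$, the event
$$\|\xi_k\|\leqslant t^{-\varepsilon}\quad\text{and}\quad\|N(\xi_k)\|_2\leqslant t^{-\omega/2-\varepsilon}\qquad\text{for all }k\leqslant n\tag{15}$$
fails with probability smaller than any power of $n$. All iterates have norm $O(n)$, so we may ignore its complement.

*The remainder.* The sequence $\psi_k=\theta_k-\xi_k$ satisfies
$$\psi_{k+1}=(I-\gamma A_k)\psi_k-\gamma N(\xi_k),\qquad A_k=\int_0^1F''(\xi_k+r\psi_k)\,dr.$$
Here $A_k\preccurlyeq I$, and $A_k$ lies between $e^{\mp(\|\xi_k\|+\|\psi_k\|)}H$. On (15), as long as $\|\psi_k\|\leqslant\|\delta\|+1$, Young's inequality gives
$$\|\psi_{k+1}\|^2\leqslant\|\psi_k\|^2-c_0\gamma\|\psi_k\|_0^2+C\gamma t^{-\omega}.$$
Since $t^{1-\omega}\to0$, this holds for all $k<n$ when $n$ is large. The proof of (8) applies to $\psi_k$ with $m_j=\gamma$, because the terms $N(\xi_j)$ add only $O(t_k^{(1-\omega)/2})$.

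Lemma 9 of Appendix A, with $V_k=\|\psi_k\|^2+C\gamma(n-k)t^{-\omega}$, now gives $\|\psi_k\|\lesssim t_k^{-\varepsilon}$. We can thus apply Lemma 2 with $N_k=(A_k-H)\psi_k+N(\xi_k)$, and obtain
$$\|\theta_k-(I-\gamma H)^k\delta-\xi_k\|_0\lesssim t_k^{-\omega/2-\varepsilon},\qquad\|\theta_k\|\lesssim t_k^{-\varepsilon}.$$
Taking $\omega/2+\varepsilon<1$, the same bounds hold for the averages, with $t$ in place of $t_k$.

*The equivalents.* By (6) and $\mathbb E\xi_k=0$, each expected risk is equivalent to a linear bias plus the variance of the noise process. For the last iterate, the bias is $\int(1-\gamma\lambda)^{2n}d\sigma$. For the average, it is $\int(1-(1-\gamma\lambda)^n)^2(t\lambda)^{-2}d\sigma$. The measures $t^\omega\sigma(\cdot/t)$ converge to $cu^{\omega-1}du$, with tails controlled by (A1). This gives the first term of each formula.

By (14), $H\preccurlyeq\mathbb E\Sigma_j\preccurlyeq(1+o(1))H$ uniformly in $j\geqslant n/\sqrt t$, and the earlier indices carry a fraction $O(t^{-1/2})$ of either variance. The variances are therefore equivalent to
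$$\frac{\gamma^2}2\sum_{j<n}\sum_i\lambda_i^2(1-\gamma\lambda_i)^{2j}\qquad\text{and}\qquad\frac1{2n^2}\sum_{j<n}\sum_i\big(1-(1-\gamma\lambda_i)^j\big)^2.$$
The first is equivalent to $\frac\gamma4\operatorname{tr}H$ by dominated convergence. In the second, the inner sum is equivalent to $\alpha^{-1}I(2-1/\alpha)(L\gamma j)^{1/\alpha}$ when $\gamma j\to\infty$, by comparison with an integral. Summing over $j$ concludes the proof. ∎

We note two consequences.

- All exponents $\chi\in[1/2,1)$ are allowed. The linearization of Polyak and Juditsky (1992) thus survives without strong convexity.
- The best exponent for the average is $\chi=1-\alpha/(\alpha\omega+1)$, which is allowed when $\omega>2-2/\alpha$. One pass then gives the rate $n^{-\alpha\omega/(\alpha\omega+1)}$. For least squares, this rate is minimax (Caponnetto and De Vito, 2007) and is attained by averaging (Dieuleveut and Bach, 2016).

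## 6 Saturation above dimension two

If $\omega\geqslant2$, the previous results apply with every exponent below two. They give rates arbitrarily close to $k^{-2}$ for gradient descent, and to $k^{-4}$ for Nesterov acceleration with $\rho\geqslant2$. These exponents cannot be improved.

**Theorem 7 (Saturation).** *Let $(H,\delta)$ follow (2) with $\omega>2$. Let $2<\omega'<\min\{\omega,3\}$ and $\rho\geqslant2$. There is a well-specified logistic regression, with features in the unit ball and $\eta_*=-\delta$, whose excess risk, multiplied by a suitable stepsize, satisfies (A2) with Hessian $H$ and $\mu=R=1$. On this problem:*

- *gradient descent satisfies $a_k\sim c'k^{-\omega'}$ for some $c'>0$;*
- *Nesterov acceleration satisfies $\liminf_kk^{2\omega'}a_k>0$.*

**Proof.** *Construction.* Define $w$ like $\delta$ in (2), with dimension $\omega'$, and normalize it so that $\|w\|_2=1$. This is possible because $\omega'>2$, and it implies $w\otimes w\preccurlyeq H$. For a small $\kappa>0$, let $B=H-\kappa\,w\otimes w$, with eigenpairs $(\nu_l,e_l)$. A superscript $l$ denotes the coordinate on $e_l$.

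At a feature $x$ with $\langle x,\eta_*\rangle=f$, the excess logistic loss is $\pi'(f)\phi_f(\langle x,\theta\rangle)$, where
$$\phi_f(0)=0,\qquad\phi_f'(s)=\frac{\pi(f+s)-\pi(f)}{\pi'(f)}=s+n_f(s).$$
With $s_0=\langle w,\delta\rangle>0$, we set
$$F(\theta)=\kappa\,\phi_{-s_0}(\langle w,\theta\rangle)+\sum_l\frac{\nu_l}{\kappa^2}\,\phi_{-\kappa\delta^l}(\kappa\theta^l).$$
Since $\operatorname{tr}B<\infty$, this is a multiple of the excess risk of a distribution supported on $w$ and the vectors $\kappa e_l$. We have $F''(0)=H$ and $F''\preccurlyeq(1+O(\kappa))H\preccurlyeq I$ for small $\kappa$. So (A2) holds.

*The nonlinear term.* Define $p(\theta)$ by $p^l=\kappa^{-1}n_{-\kappa\delta^l}(\kappa\theta^l)$. Then
$$N(\theta)=\kappa\,q(\theta)\,w+Hp(\theta),\qquad q(\theta)=n_{-s_0}(\langle w,\theta\rangle)-\langle w,p(\theta)\rangle.\tag{16}$$
Because $\pi''(0)=0$, we have $|n_f(s)|\lesssim s^2(|f|+|s|)$ for bounded $f$. Also $|\delta^l|\leqslant\|\delta\|_2\|e_l\|_0\lesssim\sqrt{\nu_l}$. On bounded sets, it follows that
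$$\|p\|\lesssim\kappa^2\big(\|\theta\|\|\theta\|_0+\|\theta\|^3\big),\qquad|q|\lesssim\|\theta\|_0^2+\|p\|.$$
Let $p_j=p(\zeta_j)$ and $q_j=q(\zeta_j)$. By (13) with exponent $11/6$, we have $\|p_j\|+|q_j|\lesssim t_j^{-5/4}$ for both methods, uniformly in $\kappa$. Note that $\sum_jm_jt_j^{-5/4}<\infty$.

*There is no cancellation.* Let $M=\sum_jm_jq_j$. As $\kappa\to0$, $\zeta_j\to\tilde\zeta_j$ for each $j$. By dominated convergence, $M$ tends to $\sum_jm_j\,n_{-s_0}(\langle w,\tilde\zeta_j\rangle)$.

The coordinates of $w$ and $\delta$ on $(u_i)$ are positive, and $\tilde\zeta_j$ multiplies those of $\delta$ by numbers in $[-1,1]$ (Lemma 4). Hence $\langle w,\tilde\zeta_j\rangle\leqslant s_0$, with equality at $j=0$. The derivative $n'_{-s_0}(s)=\pi'(s-s_0)/\pi'(s_0)-1$ has the sign of $s$ on $(-\infty,s_0]$, so $n_{-s_0}$ is positive there except at $0$. We can therefore fix $\kappa$ such that $M>0$ for both methods.

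*Gradient descent.* Inserting (16) in (9) gives $\delta_\infty=\delta-\kappa\,g(H)w+r$, where $r\in\mathcal H_3$ and $g(\lambda)\to M$ as $\lambda\to0$. Since $\omega'<\min\{\omega,3\}$, we get $\|P_\lambda\delta_\infty\|_0\sim\kappa M\|P_\lambda w\|_0$. Thus $\delta_\infty$ has dimension $\omega'$, and Theorem 3(b) applies.

*Nesterov acceleration.* As $k\to\infty$, $h_{k,j}(0)$ increases to $m_j$ (Appendix A). By Lemma 4, there is $c_0>0$ such that $\sum_{j<k}h_{k,j}(\lambda)q_j\geqslant M/2$ for all $\lambda\leqslant c_0/t_k$ and all large $k$. With $\lambda=c_0/t_k$, (7) and (16) give
$$\|\theta_k\|_0\geqslant\tfrac12\kappa M\|P_\lambda w\|_0-C\|P_\lambda\delta\|_0-C\lambda^{3/2}.$$
The first term is of order $k^{-\omega'}$ and dominates the others. We conclude with (6). ∎

For least squares, gradient descent benefits from any amount of regularity of the target, while Tikhonov regularization saturates at $\omega=2$. Theorem 7 shows that, for the logistic loss, gradient descent can saturate at the same place.

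## 7 A method without saturation

Saturation is caused by gradients evaluated far from the minimizer. We can discard them by restarting from the initial point on a quadratic model built near the minimizer. This device comes from iteratively regularized Newton methods (Bakushinskii, 1992; Kaltenbacher, 1997). For self-concordant losses, Beugnot et al. (2021) study iterated Tikhonov regularization instead.

Fix an odd integer $\rho=2q+1\geqslant3$. Let $y_0$ be the output of $k$ Nesterov iterations on $F$. Given $y_i$, let $y_{i+1}$ be the output of $k$ Nesterov iterations on the second-order Taylor expansion of $F$ at $y_i$, started again from $\delta$.

**Proposition 8 (Optimal rate).** *Assume (A1) and (A2), with $2\leqslant\omega<\rho$. Then $y_{2\rho}$ is computed with $O(\rho k)$ gradients and Hessian-vector products, and $F(y_{2\rho})\lesssim k^{-2\omega}$.*

**Proof.** Let $\lambda=k^{-2}$ and $[y]=\|y\|_0+\|y\|/k$. Suppose that $y=y_i$ satisfies $[y]\lesssim k^{-3/2}$, which holds for $i=0$ by (13). Then $A=F''(y)$ is comparable to $H$, so $[\,\cdot\,]$ is equivalent to $\|(A+\lambda)^{1/2}\cdot\|$. The model has gradient $A\theta+r$, where $r=F'(y)-Ay$, and thus
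$$y_{i+1}=b_k(A)\delta-A^{-1}(I-b_k(A))r.$$
By (5), $\|r\|_2\lesssim\|y\|\|y\|_0$. By Lemma 4, $|1-b_k(u)|\lesssim\min\{1,u/\lambda\}$. The second term therefore has $[\,\cdot\,]$-norm $\lesssim\|r\|_2\lesssim k^{-1/2}[y]$.

For the first term, let $w_l=H^{-l}(I-P_\lambda)\delta$. Since $w_{l-1}=Aw_l+(H-A)w_l$,
$$\delta=P_\lambda\delta+A^qw_q+\sum_{l=1}^qA^{l-1}(H-A)w_l.$$
We have $|b_k(u)|\lesssim(1+u/\lambda)^{-q-1/2}$ by Lemma 4, and $\|(H-A)w_l\|_2\lesssim\|w_l\|\|y\|_0$ by (5). Hence
$$[b_k(A)\delta]\lesssim\lambda^{1/2}\|P_\lambda\delta\|+\lambda^{q+1/2}\|w_q\|+\|y\|_0\sum_{l=1}^q\lambda^l\|w_l\|.$$
The first two terms are $\lesssim k^{-\omega}$ by (3), and $\lambda^l\|w_l\|\leqslant\lambda^{1/4}\|\delta\|_{3/2}$. Altogether,
$$[y_{i+1}]\lesssim k^{-\omega}+k^{-1/2}[y_i].$$
This preserves the hypothesis on $y_i$ and gives $[y_{2\rho}]\lesssim k^{-\omega}$. We conclude with (6). ∎

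In the worst case over (A1), no method using $k$ matrix-vector products improves on the order $k^{-2\omega}$, even for quadratic functions (Nemirovsky, 1992). With Theorem 5, the optimal exponent under (A1) and (A2) is thus $2\omega$ in every dimension.

## 8 Conclusion

For self-concordant objectives, the quadratic model predicts the scaling law exactly below spectral dimension two. Above it, the law of standard algorithms can be set by their first iterations. Several questions remain open.

- We did not treat $\rho<3/2$, where the convex Lyapunov function behind Lemma 1 is not available.
- We do not know whether the range of stepsizes in Theorem 6 is sharp, nor whether one pass is optimal when $\omega\leqslant2-2/\alpha$.
- Unbounded targets fall outside our assumptions. The softmax can then create power laws of its own (Liu et al., 2026).
- If the nonlinearity maps into $\mathcal H_s$ for some $s>2$, as may happen for smooth kernels, (9) suggests a larger critical dimension.

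## Appendix A. Proof of Lemma 1

**Standard inequalities.** For Nesterov acceleration, let $v_k=\theta_k-\theta_{k-1}$ and $z_k=\theta_k+(\tau_k-1)v_k$. Write $\tau=\tau_{k+1}$, so that $\beta_k=(\tau_k-1)/\tau$ and $\tau^2-\tau\leqslant\tau_k^2$. If step $k$ uses a convex $1$-smooth function $G$, and $g=G'(\zeta_k)$, then
$$z_{k+1}=z_k-\tau g,\qquad\zeta_k=\Big(1-\frac1\tau\Big)\theta_k+\frac{z_k}\tau,\qquad\theta_{k+1}=\Big(1-\frac1\tau\Big)\theta_k+\frac{z_{k+1}}\tau.$$
Add $\tau^2$ times the inequality $G(\theta_{k+1})\leqslant G(\zeta_k)-\frac12\|g\|^2$ and $\tau^2-\tau$ times the inequality $G(\zeta_k)\leqslant G(\theta_k)+\langle g,\zeta_k-\theta_k\rangle$. For any $u\in z_k+\mathcal H$, we get
$$\tau^2G(\theta_{k+1})+\tfrac12\|z_{k+1}-u\|^2\leqslant(\tau^2-\tau)G(\theta_k)+\tfrac12\|z_k-u\|^2+\tau\big[G(\zeta_k)+\langle g,u-\zeta_k\rangle\big].\tag{17}$$
The bracket is at most $G(u)$. The same identities show that $\theta_k$ is a convex combination of $z_0,\dots,z_k$, and that $h_{k,j}(0)$ increases from $1$ to $m_j$.

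Summing (17) with $G=F\geqslant0$ gives, for all $u\in\delta+\mathcal H$,
$$t_kF(\theta_k)+\|\theta_k-u\|^2\lesssim1+\|\delta-u\|^2+t_kF(u).\tag{18}$$
For gradient descent, (18) follows from $2F(\theta_{k+1})+\|\theta_{k+1}-u\|^2\leqslant\|\theta_k-u\|^2+2F(u)$ and the monotonicity of $F(\theta_k)$.

**Case $\mu<1$.** Choose $\mu<\omega_0<\min\{\omega,1\}$ and $u=P_{1/t_k}\delta$. By (3) and (6), the right-hand side of (18) is $\lesssim t_k^{1-\omega_0}$. Let $b=\|\theta_k\|_\mu$. By (4), $\|\theta_k\|_0^2\lesssim(1+b)t_k^{-\omega_0}$. Hölder's inequality gives
$$b\leqslant\|u\|_\mu+\|\theta_k-u\|^\mu\|\theta_k-u\|_0^{1-\mu}\lesssim t_k^{(\mu-\omega_0)/2}(1+b)^{(1-\mu)/2}.$$
Thus $b\lesssim t_k^{(\mu-\omega_0)/2}$ and $\|\theta_k\|_0\lesssim t_k^{-\omega_0/2}$. If $\omega\geqslant1$, we take $\omega_0>(1+\mu)/2$.

**Proof of (8).** If $\omega>1$, (18) with $u=0$ shows that the iterates are bounded in $\mathcal H$. Hence $\|F'(\zeta_j)\|_2\lesssim\|\zeta_j\|_0$. Since $\theta_k=\delta-\sum_{j<k}h_{k,j}(0)F'(\zeta_j)$,
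$$\|P_\lambda\theta_k\|\lesssim\|P_\lambda\delta\|+\lambda^{1/2}\sum_{j<k}m_j\|\zeta_j\|_0,\qquad\|(I-P_\lambda)\theta_k\|\leqslant\lambda^{-1/2}\|\theta_k\|_0.$$
Taking $\lambda=1/t_k$ proves (8).

**Case $\mu=1$.** We pass from boundedness to decay with a version of the hole-filling argument of Widman (1971).

**Lemma 9.** *Let $t_0=1$ and $t_{k+1}=t_k+m_k$, with $0<m_k\lesssim t_k$. Suppose that nonnegative sequences satisfy $V_0\lesssim1$ and, up to a finite or infinite horizon,*
$$V_{k+1}\leqslant V_k-c_0m_ke_k^2,\qquad V_k\lesssim t_k^{-\varepsilon}+t_ke_k^2+\frac1{t_k}\Big(\sum_{j<k}m_je_j\Big)^2.$$
*Then $V_k\lesssim t_k^{-\varepsilon'}$ for some $\varepsilon'>0$.*

**Proof.** Let $W_k=t_k^{-1/2}\sum_{j<k}m_jt_j^{1/2}e_j^2$ and $r_k=m_k/t_k$. By the Cauchy–Schwarz inequality, $V_k\lesssim t_k^{-\varepsilon}+t_ke_k^2+W_k$. For some $c_1>0$,
$$W_{k+1}\leqslant(1-c_1r_k)W_k+m_ke_k^2,\qquad t_{k+1}^{-\varepsilon}\leqslant(1-c_1r_k)t_k^{-\varepsilon}.$$
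Hence $U_k=V_k+\frac{c_0}2W_k+t_k^{-\varepsilon}$ satisfies
$$U_{k+1}\leqslant U_k-c_2r_k\big(t_ke_k^2+W_k+t_k^{-\varepsilon}\big)\leqslant(1-\varepsilon'r_k)U_k.$$
We conclude with $\sum_{j<k}r_j\geqslant\log t_k$. ∎

For gradient descent, take $V_k=\|\theta_k\|^2$ and $e_k=\|\theta_k\|_0$. Cocoercivity gives $V_{k+1}\leqslant V_k-\langle F'(\theta_k),\theta_k\rangle\leqslant V_k-F(\theta_k)$. The hypotheses of Lemma 9 follow from (4) and (8).

For Nesterov acceleration, the bracket in (17) with $u=0$ equals $-\int_0^1rD^2F(r\zeta_k)[\zeta_k,\zeta_k]\,dr$. As the iterates are bounded, it is at most $-c_0F(\zeta_k)\leqslant-c_0F(\theta_{k+1})$. So $L_k=(\tau_k^2+c_0\tau_k)F(\theta_k)+\frac12\|z_k\|^2$ satisfies
$$L_{k+1}\leqslant L_k-c_0\tau_kF(\theta_k).$$
The two inequalities used for (17) also give $F(\theta_{k+1})+\frac12\|v_{k+1}\|^2\leqslant F(\theta_k)+\frac12\beta_k^2\|v_k\|^2$. So $E_k=\tau_k^2\big(F(\theta_k)+\frac12\|v_k\|^2\big)$ satisfies
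$$E_{k+1}\leqslant E_k+2\tau_kF(\theta_k)-\tfrac12\tau_k\|v_k\|^2.$$
By (4) and (8), Lemma 9 applies to $V_k=L_k+\frac{c_0}4E_k$ and $e_k=\|\theta_k\|_0+\|v_k\|$. Since $\|\theta_k\|^2+k^2\|\theta_k\|_0^2\lesssim V_k$, Lemma 1 follows. ∎

## Appendix B. Proof of Lemma 4

By continuity, we may assume $\lambda=\sin^2\varphi$ with $0<\varphi<\pi/2$. Consider a solution of $x_{k+1}=(1-\lambda)(x_k+\beta_kv_k)$, where $v_k=x_k-x_{k-1}$. Let $W_k=x_k\sin\varphi+\mathrm i\,v_k\cos\varphi$ and $r_k=\rho/(k+2\rho)$. A direct computation gives
$$W_{k+1}=e^{-\mathrm i\varphi}\cos\varphi\,\big[(1-r_k)W_k+r_k\overline{W_k}\big].$$
In particular, $|W_{k+1}|\leqslant|W_k|\cos\varphi$.

**Oscillatory range.** Write $W_k=(e^{-\mathrm i\varphi}\cos\varphi)^kS_k\prod_{l<k}(1-r_l)$. The product is of order $k^{-\rho}$, and
$$S_{k+1}=S_k+(T_k-T_{k+1})\overline{S_k},\qquad T_k=\sum_{l\geqslant k}\frac{r_l}{1-r_l}e^{2\mathrm il\varphi}.$$
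Abel summation gives $|T_k|\lesssim1/(k\sqrt\lambda)$. Choose $k_\lambda$ of order $\lambda^{-1/2}$ such that $|T_k|\leqslant1/2$ for $k\geqslant k_\lambda$.

As in Harris and Lutz (1974), set $S'_k=S_k+T_k\overline{S_k}$. For $k\geqslant k_\lambda$,
$$|S'_{k+1}-S'_k|=|T_{k+1}|\,|S_{k+1}-S_k|\lesssim\frac{|S'_k|}{k^2\sqrt\lambda}.$$
The factors $1/(k^2\sqrt\lambda)$ have a bounded sum over this range. Therefore
$$|W_k|\lesssim(l/k)^\rho e^{-\lambda(k-l)/2}|W_l|\qquad(k\geqslant l\geqslant k_\lambda).\tag{19}$$

**Bounds on $b_k$.** Here $|W_0|=\sqrt\lambda$. We use the monotonicity of $|W_k|$ up to $k_\lambda$ and (19) afterwards, noting that $\lambda k_\lambda\lesssim1$. This bounds $b_k$, and also $b_k-b_{k-1}$ if $\lambda\leqslant1/2$. For $\lambda>1/2$, we use $|b_k-b_{k-1}|\leqslant|b_k|+|b_{k-1}|$.

The extrapolated value $b_k+\beta_k(b_k-b_{k-1})$ is $1$ for $k=0$. For $k\geqslant1$, it equals $b_{k+1}/(1-\lambda)$, of modulus at most $(1-\lambda)^{(k-1)/2}\leqslant1$.

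**Bounds on $h_{k,j}$.** If $j+1\geqslant k_\lambda$, we apply (19) with $l=j+1$ and $|W_l|=1$. Otherwise, (17) shows that $\lambda\tau_k^2x_k^2+z_k^2$ is nonincreasing for $k>j$, with initial value at most $2\tau_{j+1}^2$. Hence $|x_k|\lesssim j$ and $|v_k|\lesssim j/k$, so that $|W_{k_\lambda}|\lesssim j\sqrt\lambda$. We then apply (19) with $l=k_\lambda$.

Finally, the solution with eigenvalue $\lambda$ differs from the solution with eigenvalue $0$ by $-\lambda\sum_lh_{k,l}(0)(x_l+\beta_lv_l)$. Since $\sum_lh_{k,l}(0)\leqslant t_k$, the last two bounds follow. ∎
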